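# Sharp Penalty Thresholds for Tuning Parameter Selection in the Cox Model after Log-Rank Screening of Locally Dependent Noise

Claude

*Autonomous unpublished manuscript*

SUMMARY: A common strategy in high-dimensional survival analysis is to keep the $d$ of $p$ covariates with the largest log-rank statistics and then tune a penalized Cox regression on the same data by an information criterion. We determine, to first order, how large the criterion's penalty coefficient must be. We assume that the covariates are bounded and well conditioned, that the true ones are strong and survive the screen, and that the others are locally dependent noise, independent of the true covariates and the outcome. We also require $d^2\log p=o(n)$ and $\log d/\log p\to\theta<1$. Let $\rho$ be the correlation between the martingale residuals with and without covariate adjustment. Below $\rho^2\log(p/d)$, the criterion selects almost every screened covariate, on any path that includes the unpenalized fit. For global SCAD fits with shape parameter $\gamma$, this bound is the exact consistency threshold when the censoring rate is below $\gamma/(\gamma+1)$. Under heavier censoring the threshold is that of best subset selection, which we compute and which can be as large as $\log p$.

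KEY WORDS: Censoring rate; Cox model; generalized information criterion; lower bound; marginal screening; phase transition.

## 1. Introduction

Survival studies often record far more covariates than a regression can accommodate. Analysts therefore shorten the list by marginal screening (Fan & Lv, 2008; Fan et al., 2010) and apply a penalty such as SCAD (Fan & Li, 2001) or MCP (Zhang, 2010) to what remains. The tuning parameter is commonly chosen by a generalized information criterion (GIC), which charges an amount $a_n$ for each nonzero coefficient.

Ni & Cai (2017) studied this criterion for a Cox model with $d$ prespecified candidates, $k$ of them relevant, where $d^4/n\to0$. Under a signal condition, they obtained consistency for rates of $a_n$ between $\log d$ and $(nd\log d)^{1/2}/k$. They proposed screening as a way to bring larger problems into this setting. Their data analysis reduces 468 genes to 35, using log-rank tests, and computes the criterion with $d=35$. Their theorems do not cover candidates chosen from the same data, and we ask how far the conclusion extends to that case.

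Sufficient penalties are known in terms of the original dimension $p$. See Chen & Chen (2008), Luo & Chen (2013), who include a screening stage, Fan & Tang (2013) and, for the Cox model, Luo et al. (2015). In the other direction, Freedman (1983) showed that screening makes pure noise look significant. Fan et al. (2012) quantified the resulting bias in variance estimation, and Fan & Zhou (2016) studied the best spurious fit over subsets. To our knowledge, the minimal penalty after screening has not been determined.

We determine it when the irrelevant covariates are locally dependent noise, under the conditions of Section 3. There are three findings.

1. The penalty must be at least $\{\rho^2-o(1)\}\log(p/d)$. Consequently, the whole range given by Ni & Cai can fail after screening, even though no true covariate is lost.
2. Global SCAD fits attain this bound under light censoring. As the penalty crosses it, the selected model jumps from almost all screened covariates to exactly the true ones.
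3. Under heavy censoring, and for best subset selection, there is an intermediate phase when $\theta>0$. The number of false selections in that phase is an explicit power of $p$.

For the customary $\gamma=3.7$, light and heavy censoring are separated at a rate of about 78.7%.

Several ingredients have precedents. Lockhart et al. (2014) observed that shrinkage offsets the optimism of an entering variable, and Fan & Ke (2014) extended this to SCAD and MCP. Ji & Jin (2012) split the survivors of a screen into small clusters. Soubies et al. (2017) showed that sufficiently concave penalties reproduce subset selection in least squares. Our two-stage extreme value calculation has the form found in Derrida (1985).

## 2. Generalized Information Criterion after Screening

We observe $n$ independent copies of $(X,\Delta,Z)$. Here $X=\min(T,C)$, $\Delta=I(T\le C)$, the censoring time $C$ is at most $\tau$, and $Z\in\mathbb R^p$ is constant in time. Given $Z$, the failure time $T$ is independent of $C$ and has hazard $h_0(t)\exp(\beta_0^TZ)$. Write $H_0(t)=\int_0^th_0$ and $Y(t)=I(X\ge t)$, and let $\ell_n$ be the log-partial likelihood. The support $\alpha_0$ of $\beta_0$ has size $k$, and the other covariates are called noise. The distribution may depend on $n$.

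The log-rank statistic of covariate $j$ is the marginal score statistic
$$\partial_j\ell_n(0)/\{-\partial_j^2\ell_n(0)\}^{1/2}.$$
The screen keeps the set $\hat S$ of the $d$ covariates for which it is largest in absolute value. As in Condition (F) of Ni & Cai, the parameter space is bounded in $L_1$ norm. We take
$$\mathscr B=\{\beta:\operatorname{supp}(\beta)\subset\hat S,\ \|\beta\|_1\le K\}$$
for a constant $K$. Given a family of fits $\mathscr C\subset\mathscr B$, the selected fit $\hat\beta$ is any minimizer over $\mathscr C$ of
$$\mathrm{GIC}(\beta)=n^{-1}\{-\ell_n(\beta)+a_n|\operatorname{supp}(\beta)|\}.\tag{1}$$
Let $\hat\alpha$ be its support and $\hat s=|\hat\alpha\setminus\alpha_0|$ its number of false selections.

*Best subset selection* corresponds to $\mathscr C=\mathscr B$. The *penalized path* consists of all global maximizers over $\mathscr B$, for all $\lambda\ge0$, of
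$$\ell_n(\beta)-n\sum_jP_\lambda(|\beta_j|),\qquad P_\lambda(x)=\lambda^2P(x/\lambda),\quad P_0=0.\tag{2}$$
We assume that $P$ is continuous and that, for some $\kappa>0$,
$$x-\frac{\kappa x^2}2\le P(x)\le\min\Big(x,\frac1{2\kappa}\Big)\ \text{ on }[0,1/\kappa],\qquad P(x)=\frac1{2\kappa}\ \text{ for }x\ge1/\kappa.\tag{3}$$

MCP with shape $\gamma$ satisfies (3) with $\kappa=1/\gamma$, and SCAD satisfies it with $\kappa=1/(\gamma+1)$. For SCAD, only the lower bound on $[1,\gamma]$ needs checking. There $P(x)=x-(x-1)^2/\{2(\gamma-1)\}$, and $(1-1/x)^2\le(1-1/\gamma)^2\le(\gamma-1)/(\gamma+1)$.

## 3. Notation and Regularity Conditions

Put $w=\exp(\beta_0^TZ)$, $\bar w(t)=E(w\mid X\ge t)$ and $H(t)=\int_0^t\bar w\,dH_0$. The martingale residuals with and without covariate adjustment are
$$M=\Delta-wH_0(X),\qquad M^0=\Delta-H(X).$$
Let $\pi_n=\mathrm{pr}(\Delta=1)$, $\rho_n=\mathrm{corr}(M,M^0)$ and $\beta_{\min}=\min_{j\in\alpha_0}|\beta_{0j}|$. The information matrix of the true model is $I_0=E\{\Delta v(X)\}$, where $v(t)$ is the covariance matrix of $Z_{\alpha_0}$ under the distribution weighted by $Y(t)w$.

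We assume the following.

(C1) $H_0(\tau)\le K$, $\mathrm{pr}(X=\tau)\ge1/K$, $\max_j|Z_j|\le K$ and $\|\beta_0\|_1\le K-1$. Also $\pi_n\to\pi>0$ and $\rho_n\to\rho>0$.

(C2) The eigenvalues of $I_0$ lie in $[1/K,K]$, and $n\beta_{\min}^2/(k+\log p+a_n)\to\infty$. This condition is void if $k=0$.

(C3) The noise vector is independent of $(Z_{\alpha_0},T,C)$. Its entries have mean zero and variance one, and its correlation matrix $R$ has eigenvalues in $[1/K,K]$. There is a graph on the noise covariates, with degrees at most $p^{o(1)}$, such that any two disjoint sets with no edge between them are independent.

(C4) $p\to\infty$, $\log d/\log p\to\theta\in[0,1)$, $\limsup k/d<1$ and $d^2\log p/n\to0$.

(C5) $\mathrm{pr}(\alpha_0\subset\hat S)\to1$.

Conditions (C2) and (C5) ensure that any failure is caused by the noise, rather than by weak signals or by the loss of a true covariate. Condition (C3) allows block and finite-range dependence, and standardized binary covariates with differing frequencies. Condition (C4) allows nearly exponential $p$. Its last requirement follows from $d^4/n\to0$ whenever $\log p=O(n^{1/2})$.

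## 4. Asymptotic Properties of the Criterion

Proofs are given in the Supporting Materials. The first lemma describes the constant $\rho$.

LEMMA 1: *If $\pi_n>0$, then $0<\rho_n\le1$ and*
$$1-\rho_n=\frac1{\pi_n}\int_0^\tau\mathrm{pr}(X\ge t)\operatorname{var}(w\mid X\ge t)H_0(t)\,dH_0(t)\le E\{wH_0(X)\mid\Delta=1\}.$$

Thus $\rho=1$ under the global null, and $\rho$ is close to one whenever cumulative hazards are small. One can interpret $\rho^2$ as the efficiency of the unadjusted log-rank test relative to the adjusted score test, a quantity studied by Lagakos & Schoenfeld (1984).

Define $\mu=\rho(1-\theta)^{1/2}$ and
$$c_1=\rho^2(1-\theta),\qquad c_2=\begin{cases}\big[\mu+\{\theta(1-\rho^2)\}^{1/2}\big]^2,&\rho^2<1-\theta,\\ 1,&\rho^2\ge1-\theta.\end{cases}$$
Then $c_1\log p\sim\rho^2\log(p/d)$. We have $c_1\le c_2\le1$, with $c_1<c_2$ exactly when $\theta>0$. Throughout this section, suppose that
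$$a_n/\log p\to c\in[0,\infty].$$

THEOREM 1: *Assume (C1)–(C5) and $c<c_1$. If $\mathscr C$ contains the maximizer of $\ell_n$ over $\mathscr B$, then*
$$\hat s/(d-k)\to1\quad\text{in probability}.$$
*The same holds if any term that is uniformly $O(d)$ is added to $n\,\mathrm{GIC}$.*

This lower bound covers every penalty function and every algorithm whose path includes the fit at $\lambda=0$. The last assertion covers the extended BIC computed with the screened dimension, because $\log\binom dj\le d\log2$.

To describe larger penalties, put
$$\psi(x)=\begin{cases}\theta,&0\le x\le\mu,\\ \theta-(x-\mu)^2/(1-\rho^2),&\mu<x<\mu/\rho^2,\\ 1-x^2,&x\ge\mu/\rho^2.\end{cases}\tag{4}$$
The middle range is empty if $\rho=1$. The function $\psi$ is continuous, decreases strictly on $[\mu,\infty)$, and vanishes at $c_2^{1/2}$.

THEOREM 2: *Assume (C1)–(C5) and (3).*

*(a) If $c>c_2$, then $\mathrm{pr}(\hat\alpha=\alpha_0)\to1$, both on the penalized path and for best subset selection.*

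*(b) If $c>c_1$ and $\pi>\kappa$, then $\mathrm{pr}(\hat\alpha=\alpha_0)\to1$ on the penalized path.*

*(c) Let $c_1<c<c_2$. For best subset selection, and on the penalized path when $\pi<\kappa$,*
$$\hat s=p^{\psi(\sqrt c)+o_p(1)},\qquad\text{where }\psi(\sqrt c)>0.$$

Censoring matters because the information per subject about a standardized noise coefficient is $\pi$. When $\pi>\kappa$, most noise covariates that enter early are shrunk almost to zero. They pay $a_n$ each and improve the likelihood very little. When $\pi<\kappa$, they enter without shrinkage.

Theorems 1 and 2 combine to give the threshold.

THEOREM 3: *Assume (C1)–(C5), (3) and $\pi\ne\kappa$. Put*
$$a_n^*=\begin{cases}\rho^2\log(p/d),&\pi>\kappa,\\ c_2\log p,&\pi<\kappa.\end{cases}$$
*On the penalized path, $\mathrm{pr}(\hat\alpha=\alpha_0)$ tends to one if $\lim a_n/a_n^*>1$, and to zero if $\lim a_n/a_n^*<1$.*

For SCAD, $\pi>\kappa$ means that the censoring rate is below $\gamma/(\gamma+1)$. Under heavier censoring with $\rho^2\ge1-\theta$, the threshold is $\log p$, and the criterion must pay in full for the discarded covariates.

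## 5. Examples

Let all covariates be independent random signs, with $\beta_0=(1,0,\dots,0)^T$, $h_0=1$ and $C=\tau$. Varying $\tau$ gives any censoring rate in $(0,1)$. The first log-rank statistic has order $n^{1/2}$, while the others are uniformly $O_p\{(\log p)^{1/2}\}$. Hence all our conditions hold when (C4) does and $a_n=o(n)$.

*Failure of the range for prespecified candidates.* Take $d\sim n^{1/10}$ and $\log p\sim n^{3/4}$. Then $d^4/n\to0$, the signal is fixed, and the screen keeps the true covariate with probability tending to one. However, $(nd\log d)^{1/2}=o(\log p)$. By Theorem 1, every rate in the range of Ni & Cai selects a fraction $1-o_p(1)$ of the screened noise. This includes BIC and their preferred choice $a_n=\log\log d\,\log d$.

*The reach of BIC.* Take $p\sim n^\xi$ and $d\sim n^\nu$, with $0<\nu<\min(\xi,1/2)$, and let $a_n=(\log n)/2$. For SCAD under light censoring, BIC is consistent if $\rho^2(\xi-\nu)<1/2$. It selects almost every screened covariate if $\rho^2(\xi-\nu)>1/2$. Under heavy censoring, the boundary for consistency is $c_2\xi=1/2$ instead.

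## 6. Discussion

In our setting, screening on the same data can reduce the constant in the penalty but not its order $\log p$. The results also show what is lost by analysing the criterion through unpenalized refits, as in Lemma 1 of Ni & Cai. A bound over all refitted subsets cannot go below $c_2$, whereas the penalized criterion reaches $c_1$ under light censoring.

The thresholds are first-order statements, and we have not treated the boundary cases $c=c_1$, $c=c_2$ and $\pi=\kappa$. Theorems 2 and 3 concern global maximizers, and local algorithms may behave differently. Noise that is correlated with the true covariates, and screens that keep as many as $n/\log n$ covariates, are also outside our results.

## Supporting Materials

Write $L=\log p$, $q=d-k$ and $\bar a=a_n/L$. By (C4), $q\ge1$, $q\asymp d$ and $q=p^{\theta+o(1)}$. We abbreviate "with probability tending to one" as w.h.p. Each argument uses finitely many such events, and on them the remainder terms are uniform over fits and tuning parameters. The constant $K'$ may change from line to line.

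We work on the event $\alpha_0\subset\hat S$. The noise covariates in $\hat S$ are called *survivors*. They are the $q$ noise covariates with the largest absolute log-rank statistics.

*Proof of Lemma 1.* Both residuals are terminal values of counting process martingales, $M^0$ in the filtration that ignores $Z$. Both therefore have mean zero and variance $\pi_n$. Moreover,
$$M^0-M=\int_0^\tau Y(t)\{w-\bar w(t)\}\,dH_0(t).$$
On $\{Y(t)=1\}$, the martingale ending in $M$ equals $-wH_0(t)$ just before $t$. Hence
$$E[MY(t)\{w-\bar w(t)\}]=-H_0(t)\,\mathrm{pr}(X\ge t)\operatorname{var}(w\mid X\ge t).$$
Integration gives the identity. The inequality follows from $\int E\{Y(t)w^2\}H_0\,dH_0=E\{\Delta wH_0(X)\}$.

Given $(Z,C)$, both residuals are nonincreasing functions of $T$ with a downward jump at $C$. Their conditional covariance is therefore positive whenever failure before $C$ is possible. Since $E(M\mid Z,C)=0$, we obtain $\rho_n>0$. ∎

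Let $\beta^\circ$ maximize $\ell_n$ over the vectors in $\mathscr B$ supported on $\alpha_0$. Let $\hat M_i$ be the martingale residuals computed from $\beta^\circ$ and its Breslow estimator. Let $\hat M_i^0$ be those computed from the Nelson–Aalen estimator. Neither involves the noise. For a noise covariate $j$, define
$$y_j=\frac{\partial_j\ell_n(0)}{(2n\pi L)^{1/2}}=\frac{\sum_iZ_{ij}\hat M_i^0}{(2n\pi L)^{1/2}},\qquad z_j=\frac{\partial_j\ell_n(\beta^\circ)}{(2n\pi L)^{1/2}}=\frac{\sum_iZ_{ij}\hat M_i}{(2n\pi L)^{1/2}}.$$
Set $z_j=0$ for $j\in\alpha_0$. Parametrize $\mathscr B$ by
$$\beta=\beta^\circ+\{2L/(n\pi)\}^{1/2}b,\qquad\Lambda(b)=\{\ell_n(\beta)-\ell_n(\beta^\circ)\}/L.$$
Let $J$ be block diagonal, with blocks $I_0/\pi$ and the restriction of $R$ to the survivors.

LEMMA 2: *Under (C1)–(C5), the following hold.*

*(a) The fitted residuals are uniformly bounded w.h.p. The sample means of $\hat M_i^2$, $(\hat M_i^0)^2$ and $\hat M_i\hat M_i^0$ converge in probability to $\pi$, $\pi$ and $\rho\pi$. Uniformly over the noise, the log-rank statistics equal $(2L)^{1/2}y_j\{1+o_p(1)\}$.*

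*(b) If $k\ge1$, then $B=\{n\pi/(2L)\}^{1/2}\min_{j\in\alpha_0}|\beta_j^\circ|$ satisfies $B^2/(1+\bar a)\to\infty$ in probability.*

*(c) W.h.p., $\Lambda(b)\le2z^Tb-\|b\|^2/K'$ on the whole domain. For each fixed $A$, the domain contains the ball $\|b\|\le Ad^{1/2}$ w.h.p. Uniformly on that ball, $\|\nabla^2\Lambda(b)+2J\|=o_p(1)$.*

*Proof.* Put $\Sigma(\beta)=-n^{-1}\nabla^2\ell_n(\beta)$. It equals $n^{-1}\sum_i\Delta_iV(\beta,X_i)$, where $V(\beta,t)$ is the covariance matrix of $Z$ over the risk set under weights $\exp(\beta^TZ)$.

For $\beta\in\{0,\beta_0\}$, the entries of $V$ are smooth functions of $O(p^2)$ averages of the form $n^{-1}\sum_ig_iY_i(t)$ with bounded $g_i$. By (C1), the denominators have expectations bounded away from zero. Symmetrization and Doob's inequality show that each average has expected uniform deviation $O(n^{-1/2})$. The bounded differences inequality and a union bound make all these deviations $O_p\{(L/n)^{1/2}\}$ simultaneously.

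Now replace $V$ by its population version and apply Hoeffding's inequality to the sum over $i$. With maximal entrywise error $O_p\{(L/n)^{1/2}\}$, the matrix $\Sigma(\beta_0)$ equals $\operatorname{diag}(I_0,\pi_nR)$, and the noise block of $\Sigma(0)$ equals $\pi_nR$. This proves the last claim in (a). By (C4), the error is $o_p(1)$ in operator norm, uniformly over principal submatrices of order $d$.

Moving from $\beta_0$ to $\beta$ multiplies each normalized risk set weight by a factor between $e^{-\delta}$ and $e^\delta$, where $\delta=2K\|\beta-\beta_0\|_1$. Since a variance is a minimum of second moments,
$$e^{-\delta}\Sigma(\beta_0)\preceq\Sigma(\beta)\preceq e^\delta\Sigma(\beta_0).\tag{5}$$
A comparison of this type appears in Huang et al. (2013).

It follows that $\ell_n/n$ is strongly concave on $\mathscr B$ w.h.p., with a fixed modulus. The true-model score at $\beta_0$ has squared norm $O_p(nk)$. Thus
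$$\|\beta^\circ-\beta_0\|=O_p\{(k/n)^{1/2}\},\qquad\|\beta^\circ-\beta_0\|_1=o_p(1).$$
With (C2), this gives (b). It also shows that $\|\beta^\circ\|_1\le K-1/2$ w.h.p., so that $\nabla\Lambda(0)=2z$. Strong concavity then gives the first part of (c).

On the stated ball, $\|\beta-\beta^\circ\|_1=O\{d(L/n)^{1/2}\}=o(1)$, so (5) gives the rest of (c). Finally, uniform consistency of the Breslow and Nelson–Aalen estimators gives $\max_i(|\hat M_i-M_i|+|\hat M_i^0-M_i^0|)=o_p(1)$. The law of large numbers completes (a). ∎

A *cluster* is a connected component of the graph in (C3) restricted to the survivors. For a cluster $G$, put $\chi_G^2=z_G^TR_G^{-1}z_G$. By the Cauchy–Schwarz inequality, $|z_j|\le\chi_G$ for $j\in G$.

LEMMA 3: *Fix $x\ge0$ and $\varepsilon>0$. Under (C1)–(C5), the following hold w.h.p.*

*(a) At most $p^{\psi(x)+\varepsilon}$ clusters have $\chi_G\ge x$. If $\psi(x)<0$, there are none. In particular, all $\chi_G\le2$.*

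*(b) If $\psi(x)>0$, at least $p^{\psi(x)-\varepsilon}$ pairwise nonadjacent survivors have $|z_j|\ge x$.*

*(c) All but $o(q)$ survivors form singleton clusters and satisfy $\big||z_j|-\mu\big|\le\varepsilon$.*

*Proof.* Condition on the outcomes and true covariates, within an event on which the claims about residuals in Lemma 2(a) hold at deterministic rates. This leaves the law of the noise unchanged.

For a nonrandom set $G$ of noise covariates of fixed size, put $\tilde y=R_G^{-1/2}y_G$ and $\tilde z=R_G^{-1/2}z_G$. For fixed vectors $u$ and $v$, the variable $L(u^T\tilde y+v^T\tilde z)$ is a sum of $n$ independent centred terms of size $O\{(L/n)^{1/2}\}=o(1)$. Expanding their cumulant generating functions gives, uniformly in $G$,
$$L^{-1}\log E\exp\{L(u^T\tilde y+v^T\tilde z)\}\to\tfrac14(\|u\|^2+2\rho u^Tv+\|v\|^2).$$

When such a limit is finite and differentiable, the Gärtner–Ellis theorem gives a large deviation principle at speed $L$, with the convex conjugate as rate (Dembo & Zeitouni, 1998, Theorem 2.3.6). Here the rate is
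$$\mathcal I(\tilde y,\tilde z)=\|\tilde y\|^2+\|\tilde z-\rho\tilde y\|^2/(1-\rho^2).$$
For $\rho=1$, the second term is zero if $\tilde z=\tilde y$ and infinite otherwise. So closed sets have probability at most $p^{-\inf\mathcal I+o(1)}$, and open sets have probability at least $p^{-\inf\mathcal I+o(1)}$. These bounds hold along every sequence of sets $G$ and conditioning values, and hence uniformly.

We use two facts about the graph. It has at most $p^{1+o(1)}$ connected sets of any fixed size. It also has a set $\mathcal N$ of $p^{1-o(1)}$ pairwise nonadjacent vertices, whose covariates are mutually independent.

*The screening cutoff.* Put $y_*=(1-\theta)^{1/2}$ and fix a small $\eta>0$. The expected number of noise covariates with $|y_j|\ge y_*+\eta/2$ is $o(q)$. By Chebyshev's inequality, more than $q$ members of $\mathcal N$ have $|y_j|>y_*-\eta/2$ w.h.p. Lemma 2(a) therefore gives, w.h.p.,
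$$\{j:|y_j|\ge y_*+\eta\}\subset\{\text{survivors}\}\subset\{j:|y_j|\ge y_*-\eta\}.\tag{6}$$

*Cluster sizes.* Take $\eta<y_*/2$ and a fixed $m$ with $my_*^2/(4K)>2$. If a connected set of size $m$ survives, then its $\|\tilde y\|^2$ exceeds 2. A union bound excludes this w.h.p., so all clusters have size less than $m$.

*Parts (a) and (b).* Direct minimization gives
$$\inf\{\mathcal I:\|\tilde y\|\ge y_*,\ \|\tilde z\|\ge x\}=\min_{u\ge y_*}\Big\{u^2+\frac{(x-\rho u)_+^2}{1-\rho^2}\Big\}=1-\psi(x).$$
This value is continuous in $(y_*,x)$. By (6), every cluster has $\|\tilde y\|\ge y_*-\eta$. Summing over connected sets of size less than $m$ and applying Markov's inequality proves (a), once $\eta$ is small enough.

For (b), we may assume $\varepsilon<\psi(x)$. Count the members of $\mathcal N$ with $y_j>y_*+\eta$ and $z_j>x$. They survive by (6). For small $\eta$, their number is a sum of independent indicators with mean at least $p^{\psi(x)-\varepsilon/2}$. Chebyshev's inequality proves (b).

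*Part (c).* Correlations between distinct noise covariates are at most $1-1/K$ in absolute value. An adjacent pair of survivors therefore has $\|\tilde y\|^2\ge2(y_*-\eta)^2/(2-1/K)$, which exceeds $y_*^2$ for small $\eta$.

For a single covariate, the minimum $y_*^2$ of $\mathcal I$ on $\{|y|\ge y_*\}$ is attained only at $\pm(y_*,\mu)$. Since $\mathcal I$ has compact level sets, its infimum on $\{|y|\ge y_*-\eta,\ ||z|-\mu|\ge\varepsilon\}$ also exceeds $y_*^2$ for small $\eta$.

Both kinds of exception thus have expected number at most $p^{\theta-\delta}=o(q)$ for some $\delta>0$. ∎

For a fit $b$, let $s=s(b)$ be its number of nonzero noise coordinates. Put $r_G=(b_G^TR_Gb_G)^{1/2}$. Sums over $G$ run over the clusters with $b_G\ne0$, of which there are at most $s$. Define
$$D(b)=n\{\mathrm{GIC}(\beta^\circ)-\mathrm{GIC}(\beta)\}/L,$$
so that the selected fit $\hat b$ maximizes $D$ over $\mathscr C$.

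Let $\omega=\kappa/\pi$ and $\zeta=\lambda\{n/(2\pi L)\}^{1/2}$. Let $F_\zeta(b)$ be the increase in (2) from $\beta^\circ$ to $\beta$, divided by $L$. In these units, the penalty on a coordinate of size $x$ is a function $Q_\zeta(x)$. By (3),
$$2\zeta x-\omega x^2\le Q_\zeta(x)\le\min(2\zeta x,\zeta^2/\omega),\qquad Q_\zeta(x)=\zeta^2/\omega\ \text{ for }x\ge\zeta/\omega.\tag{7}$$
Every maximizer of $F_\zeta$ has $F_\zeta\ge F_\zeta(0)=0$.

We obtain lower bounds from *test vectors* $b'$, which are supported on pairwise nonadjacent survivors and have entries bounded by 2. By Lemma 2(c),
$$\Lambda(b')=2z^Tb'-\{1+o(1)\}\|b'\|^2,\qquad F_\zeta(b')=\Lambda(b')-\sum_jQ_\zeta(|b_j'|).\tag{8}$$

LEMMA 4: *Fix $\bar\zeta<\infty$. Under (C1)–(C5), the following hold w.h.p.*

*(a) Suppose that $D(b)\ge0$, or that $F_\zeta(b)\ge0$ for some $\zeta\le\bar\zeta$. Then $\|b\|^2\le K's$, where $K'$ does not depend on $\bar\zeta$, and*
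$$\Lambda(b)\le\sum_G(2\chi_Gr_G-r_G^2)+o(s)\le\sum_G\chi_G^2+o(s)\le5s.\tag{9}$$
*Moreover, for $\zeta\le\bar\zeta$,*
$$D(b)=\Lambda(b)-\bar as+o(s),\qquad F_\zeta(b)=\Lambda(b)-\sum_{j\notin\alpha_0}Q_\zeta(|b_j|)+o(s).\tag{10}$$

*(b) There is a constant $\zeta_1$ such that $b=0$ is the only maximizer of $F_{\zeta_1}$. For all $\zeta\ge\zeta_1$, every nonzero maximizer of $F_\zeta$ has $D(b)<0$.*

*Proof.* Dropping a true covariate requires $|b_j|\ge B$. Dropped covariates therefore add at most $\bar a\|b\|^2/B^2=o(1)\|b\|^2$ to $D$. For $\zeta\le\bar\zeta$ and large $n$, the penalty on a true coordinate stays at its maximum unless $|b_j|\ge B/2$. Changes in these penalties add at most $4\bar\zeta^2\|b\|^2/(\omega B^2)=o(1)\|b\|^2$ to $F_\zeta$.

Either hypothesis in (a) thus gives $\Lambda(b)\ge-o(1)\|b\|^2$. Since $z^Tb\le2s^{1/2}\|b\|$, Lemma 2(c) yields $\|b\|^2\le K's$, and (10) follows. The same lemma now gives
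$$\Lambda(b)=2z^Tb-b^TJb+o(s).$$
The noise block of $J$ is block diagonal over clusters, and $z_G^Tb_G\le\chi_Gr_G$. This proves (9).

For (b), let $b\ne0$ maximize $F_\zeta$ and satisfy $\|b\|^2\le K's$, so that $s\ge1$. By Lemma 2(c), the sum of $b_j^2+\{\partial_j\Lambda(b)\}^2$ over the $s$ nonzero noise coordinates is at most $K's$. For one such $j$, both terms are bounded by a constant.

Setting that coordinate to zero reduces $\Lambda$ by at most $K'|b_j|$. By (7), it saves a penalty of at least $\zeta|b_j|$ once $\zeta\ge\omega|b_j|$. This contradicts maximality for all $\zeta\ge\zeta_1$, where $\zeta_1$ is a sufficiently large constant. By (a), the assumed bound on $\|b\|$ holds for every maximizer at $\zeta_1$ and for every $b$ with $D(b)\ge0$. ∎

*Proof of Theorem 1.* Choose $\varepsilon\in(0,\mu)$ with $(\mu-\varepsilon)^2>c$. Let $b_j'=z_j$ on the $q-o(q)$ survivors described in Lemma 3(c), and $b'_j=0$ elsewhere. By (8), $\Lambda(b')\ge(\mu-\varepsilon)^2q-o(q)$.

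The unpenalized fit has at least this value of $\Lambda$ and at most $q$ noise coefficients. Hence
$$D(\hat b)\ge\{(\mu-\varepsilon)^2-c\}q-o(q)>0.$$
On the other hand, (9), (10) and Lemma 3 give
$$D(\hat b)\le\{(\mu+\varepsilon)^2-c\}\hat s+o(q).$$
Since $\varepsilon$ is arbitrary, $\hat s/q\to1$. An additional $O(d)$ term in $n\,\mathrm{GIC}$ changes the first bound by $O(d/L)=o(q)$, so the conclusion is unaffected. ∎

*Proof of Theorem 2(a).* Choose $x$ with $c_2<x^2<c$. By Lemma 3(a), all $\chi_G<x$. Suppose $b\ne0$ and $D(b)\ge0$. Lemma 4(a) gives $s\ge1$ and
$$D(b)\le\{x^2-\bar a+o(1)\}s<0,$$
a contradiction. So $b=0$ is the unique maximizer of $D$ on the whole domain. It lies on the penalized path by Lemma 4(b), and it corresponds to the model $\alpha_0$ by Lemma 2(b). ∎

*Proof of Theorem 2(b).* Here $\omega<1$. By Lemma 4(b), it suffices to show that $D(b)<0$ for every nonzero maximizer $b$ of $F_\zeta$ with $\zeta\le\zeta_1$. By Lemma 4(a), such a maximizer has $s\ge1$.

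Fix $\varepsilon\in(0,1)$. Let $x$ be the least number in $\{\mu+\varepsilon,\mu+2\varepsilon,\dots\}$ with $x\ge\zeta+\varepsilon$. Only finitely many values of $x$ occur as $\zeta$ varies. Call a cluster *high* if $\chi_G\ge x+\varepsilon$. Every other cluster has $\chi_G\le\max(\mu,\zeta)+3\varepsilon$.

We first show that there are $o(s)$ high clusters. If $\psi(x)\le0$, then $\psi(x+\varepsilon)<0$ and there are none. Otherwise, fix a positive $\delta<\{\psi(x)-\psi(x+\varepsilon)\}/2$. Lemma 3(b) supplies a set $\mathcal U$ of at least $p^{\psi(x)-\delta}$ nonadjacent survivors with $|z_j|\ge x$. Take $b_j'=\varepsilon\operatorname{sgn}(z_j)$ on $\mathcal U$. By (7)–(10),
$$6s\ge F_\zeta(b)\ge F_\zeta(b')\ge|\mathcal U|\big[2(x-\zeta)\varepsilon-\{1+o(1)\}\varepsilon^2\big]\ge\tfrac12\varepsilon^2p^{\psi(x)-\delta}.$$
The number of high clusters is at most $p^{\psi(x+\varepsilon)+\delta}$, which is therefore $o(s)$.

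If $\zeta\le\mu$, then (9) now gives $\Lambda(b)\le(\mu+3\varepsilon)^2s+o(s)$.

Suppose that $\zeta>\mu$. Consider the function equal to $2\zeta u-\omega u^2$ for $0\le u\le\zeta/\omega$ and constant thereafter. It lies below $Q_\zeta$. It is concave, nondecreasing and zero at the origin, hence subadditive. Since $r_G\le\|b_G\|_1$,
$$\sum_{j\in G}Q_\zeta(|b_j|)\ge2\zeta r_G-\omega r_G^2.$$
By the Cauchy–Schwarz inequality, the sum of $r_G$ over high clusters is $o(s)$. Therefore
$$\begin{aligned}0\le F_\zeta(b)&\le\sum_G\{2(\chi_G-\zeta)r_G-(1-\omega)r_G^2\}+o(s)\\&\le6\varepsilon s^{1/2}\Big(\sum_Gr_G^2\Big)^{1/2}-(1-\omega)\sum_Gr_G^2+o(s).\end{aligned}$$
It follows that $\sum_Gr_G^2\le K'\varepsilon^2s$. Then (9) gives $\Lambda(b)\le4\sum_Gr_G+o(s)\le K'\varepsilon s$.

In both cases $D(b)\le\{c_1+K'\varepsilon-\bar a+o(1)\}s$, where $K'$ does not depend on $\varepsilon$. This is negative for small $\varepsilon$ and large $n$. ∎

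*Proof of Theorem 2(c).* Fix $\varepsilon\in(0,c)$ with $c+3\varepsilon<c_2$.

*Upper bound.* Both families contain $b=0$, so $D(\hat b)\ge0$. Let $N$ be the number of clusters with $\chi_G^2\ge c-\varepsilon$. By (9) and (10),
$$0\le D(\hat b)\le4N-\{\varepsilon-o(1)\}\hat s.$$
Lemma 3(a) gives $\hat s\le8\varepsilon^{-1}p^{\psi(\sqrt{c-\varepsilon})+\varepsilon}$.

*Lower bound.* By Lemma 3(b), there is a set $\mathcal U$ of at least $p^{\psi(\sqrt{c+3\varepsilon})-\varepsilon}$ nonadjacent survivors with $z_j^2\ge c+3\varepsilon$. Let $b'_j=z_j$ on $\mathcal U$. Then $D(b')\ge\varepsilon|\mathcal U|$ by (8). For best subset selection, this gives $D(\hat b)\ge\varepsilon|\mathcal U|$.

We prove the same inequality on the penalized path when $\omega>1$. Choose $\zeta$ with $\zeta^2/\omega=c+\varepsilon$, and let $b$ maximize $F_\zeta$. By (7) and (8),
$$F_\zeta(b)\ge F_\zeta(b')\ge\varepsilon|\mathcal U|.$$

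Suppose that a noise coordinate has $0<|b_j|<\zeta/\omega$. Let $f(u)$ be the value of $\Lambda$ when $b_j$ is replaced by $u\operatorname{sgn}(b_j)$. By Lemmas 2(c) and 4(a), $f''=-2+o(1)$ on $[0,\zeta/\omega]$. Hence $f(u)-2\zeta u+\omega u^2$ is strictly convex there. By (7), this function dominates $f-Q_\zeta$ and agrees with it at both endpoints. So $f-Q_\zeta$ cannot attain its maximum in the interior, a contradiction.

Every nonzero noise coordinate of $b$ therefore pays the full penalty $c+\varepsilon$. By (10),
$$D(b)=F_\zeta(b)+\{c+\varepsilon-\bar a+o(1)\}s\ge\varepsilon|\mathcal U|.$$

For either family, (9) and (10) now give $6\hat s\ge D(\hat b)\ge\varepsilon|\mathcal U|$. Since $\psi$ is continuous, letting $\varepsilon\to0$ in the two bounds completes the proof. ∎

*Proof of Theorem 3.* If $\pi>\kappa$, combine Theorem 1 with Theorem 2(b). If $\pi<\kappa$, Theorem 2(a) gives consistency for $c>c_2$, and Theorem 1 gives failure for $c<c_1$. If $c_1\le c<c_2$, then $\theta>0$, and the lower bound in the proof of Theorem 2(c) applies without change. It shows that $\hat s\to\infty$ in probability. ∎
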